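# Polynomial Time Inductive Inference of Substitutable Context-Free Languages of Minor-Free Graphs without a Degree Bound

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A network is an acyclic multigraph with one source and one sink. A set of networks is substitutable if two subnetworks that fit one common context fit exactly the same contexts. Distributional learning algorithms enumerate the parts of their examples, and a network of large degree has exponentially many parts, even if it is series parallel. We show that no degree bound is needed. For every fixed excluded minor, the substitutable languages generated by edge replacement grammars are polynomial time inductively inferable from positive data. A characteristic sample of size polynomial in the size and thickness of the grammar suffices. Without an excluded minor, the same holds in quasi-polynomial time. The hypotheses are reduction systems rather than grammars, and their membership problem is solvable within the same time bounds. For substitutable hyperedge replacement languages of fixed width, we also prove polynomial time inferability, but without a polynomial bound on the sample.

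**key words:** *inductive inference, distributional learning, TTSP graph, graph grammar, isolation lemma*

## 1. Introduction

We study how to learn recursively defined graph languages from positive data when vertices may have arbitrarily large degree. Large degree is ordinary in electric networks and project schedules, where any number of parts may run in parallel.

Takami, Suzuki, Uchida and Shoudai [21] gave a polynomial time inference algorithm for languages of Two-Terminal Series Parallel (TTSP) graphs defined by one linear pattern, assuming infinitely many edge labels. They asked about wider classes of graphs, including those of bounded treewidth. Their algorithm needs no degree bound, because it compares parallel parts by bipartite matching. A pattern, however, says nothing about the graphs substituted for its variables. To describe repetition or nesting, the variables must be nonterminals of a grammar.

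For strings, Clark and Eyraud [4] showed that substitutable context-free languages are efficiently learnable from positive data. Their learner creates one nonterminal for each substring of an example. Two obstacles prevent us from doing the same for TTSP graphs. Firstly, $k$ parallel parts can form $2^k-1$ different subnetworks. Secondly, even a small correct grammar may be useless for classifying examples. The uniform membership problem for commutative context-free grammars is NP-complete [13], and parallel paths of different lengths can serve as commuting letters.

In this paper we overcome both obstacles. We compare pairs of examples and cancel their common parallel parts, which gives polynomially many replacement rules. We then show that applying these rules greedily recognizes the target, provided that a weight function breaks certain ties. Lexicographic weights would give only an exponential bound on the number of steps. We obtain polynomially bounded weights from an isolation lemma, and we extract the random bits that it needs from the examples themselves. The resulting algorithm is deterministic. It applies to TTSP graphs, planar networks, networks of bounded treewidth, and every other class of networks with an excluded minor.

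The closest earlier work is the distributional learning of graph languages by Shoudai et al. [19], [20]. It uses membership queries and a degree bound $\Delta$. The enumeration step in [20] has a factor $2^{w\Delta}$ for interfaces of size $w$. Those papers assume a finite context property rather than substitutability, so our results do not subsume theirs. Eyraud et al. [9] learn substitutable grammars of plane graphs, where the drawing is part of each example. We allow substitutability to be weakened by a finite typing, as Kuriyama [15] does for multiple context-free string languages. Our bounds on data follow de la Higuera [7] and Yoshinaka [22]. Recognition by graph reduction was developed by Arnborg et al. [1], and our decreasing rules resemble test sets in integer programming [5].

Section 2 gives the definitions, and Sect. 3 states the results. Section 4 presents the algorithms. Section 5 constructs the characteristic sample. Section 6 treats hyperedge replacement, and Sect. 7 lists open problems.

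## 2. Preliminaries

### 2.1 Networks and Their Decomposition

Fix a finite alphabet $\Lambda$. A *network* is a directed acyclic multigraph with at least one edge, exactly one source and exactly one sink, whose edges have labels in $\Lambda$. We identify isomorphic networks. The number of edges of $G$ is $|G|$, and $\|S\|=\sum_{G\in S}|G|$.

A *context* $C$ is a network in which one edge has the special label $\Box$. The network $C[G]$ is obtained by replacing this edge by $G$, with the source of $G$ at its tail and the sink of $G$ at its head.

A *frame* is an unlabeled network with at least two edges that has no representation $C[G]$ with $|C|,|G|\ge2$. We write $F[G_1,\dots,G_m]$ for the result of replacing the edges of a frame $F$ by networks. The two frames with two edges give series composition and parallel composition. We write the latter as $G+H$. All other frames are *rigid*. An *expression* of $G$ builds $G$ from single edges by frames. TTSP graphs are the networks that need no rigid frame.

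We use the decomposition into triconnected components [8], [12] in the following form.

**Fact 1:** Every network has an expression. Merging adjacent series nodes, and merging adjacent parallel nodes, turns every expression of $G$ into the same tree of subgraphs of $G$. This *decomposition tree* is computable in polynomial time.

To obtain this form, add an edge between the source and the sink and root the decomposition there. By acyclicity, each split component that avoids the new edge is a network.

A *branch* is a network that is not a parallel composition. Every network is a parallel composition of branches in a unique way, so we regard it as a nonempty multiset of branches. We use $+$, $-$, $\le$ and $\wedge$ for sum, difference, inclusion and intersection of multisets. The empty multiset may occur in calculations, but it is not a network.

A *piece* of $X$ is a node of its decomposition tree, or the series composition of consecutive children of a series node. A *split* of a branch is a division of it into subgraphs $G_1,\dots,G_m$ that represents it as $F[G_1,\dots,G_m]$, where $F$ is the series frame or a rigid frame. A context is *closed* if the edge $\Box$ is not a child of a parallel node. Fact 1 has the following consequences.

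- **(D1)** A network $X$ has $O(|X|^2)$ pieces, and a branch $b$ has at most $|b|$ splits. They are computable in polynomial time. The branches of a piece, and the parts of its splits, are pieces.
- **(D2)** Every context has the form $D[\Box+c]$, where $D$ is closed and $c$ is a possibly empty multiset. The displayed copy of $G$ is a piece of $C[G]$ whenever $C$ is closed or $G$ is a branch.
- **(D3)** If $D$ is closed and $z$ has at least two branches, then every expression of $D[z]$ has a subexpression with value $z$.

For (D3), note that $z$ is a parallel node of the decomposition tree of $D[z]$.

For $r\ge4$, let $\mathcal N_r$ consist of the networks that have no $K_r$ minor after an edge is added between the source and the sink and directions are ignored. Then $\mathcal N_4$ is the set of TTSP graphs, and every class of networks with an excluded minor lies in some $\mathcal N_r$. Substitution corresponds to a 2-sum and $K_r$ is 3-connected. Hence $C[G]\in\mathcal N_r$ if and only if both $C$ and $G$ are in $\mathcal N_r$. Membership in $\mathcal N_r$ is decidable in polynomial time [18].

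**Fact 2:** Canonical forms of graphs are computable in polynomial time on every class with an excluded minor [10], and in quasi-polynomial time on all graphs [2].

Labels, directions and distinguished vertices can be encoded by subdividing edges and attaching trees. Thus each network under consideration has a computable integer $code(G)\ge0$ that determines it up to isomorphism. We have $code(G)<2^{\lambda(|G|)}$ for a fixed increasing polynomial $\lambda$ with $\lambda(x)\ge x+4$. We order networks lexicographically by $(|G|,code(G))$. The word *least* always refers to this order.

### 2.2 Grammars and Substitutability

**Definition 1:** A *grammar* has finitely many nonterminals, some of which are start nonterminals, and finitely many rules of the forms
$$A\to a,\qquad A\to B+B',\qquad A\to F[B_1,\dots,B_m].$$
Here $a\in\Lambda$, and $F$ is the series frame or a rigid frame. Rules of the second form are *parallel*, and the others are *nonparallel*. The set of networks derivable from $A$ is $L_A$. The language of the grammar is the union of the sets $L_A$ over the start nonterminals, and it is called *context-free*.

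We assume that every nonterminal occurs in a derivation of some member of the language. The *size* $\gamma$ of the grammar is the total number of edges in its right-hand sides. Its *thickness* is $t=\max_A\min_{G\in L_A}|G|$.

Allowing arbitrary networks as right-hand sides gives nothing more. One decomposes them by Fact 1 and removes chain rules, with polynomial growth in size and thickness.

**Definition 2:** A *typing* is a polynomial time computable map $h$ from networks to a finite set such that $h(G)=h(H)$ implies $h(C[G])=h(C[H])$ for all contexts $C$. The number of types is denoted by $\eta$.

For a language $L$, write $G\approx H$ if $h(G)=h(H)$ and, for every context $C$,
$$C[G]\in L\iff C[H]\in L.$$
The language $L$ is *$h$-substitutable* if $G\approx H$ whenever $h(G)=h(H)$ and $C[G],C[H]\in L$ for some $C$. It is *substitutable* if this holds for the constant typing.

The relation $\approx$ is an equivalence relation preserved by every context, and hence by every frame. A grammar is *$h$-typed* if $h$ is constant on each $L_A$. This is no restriction for the constant typing. In general it is achieved by splitting nonterminals according to type, which multiplies the size of a TTSP grammar by at most a constant. Size and thickness below refer to the typed grammar.

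For example, the set of all TTSP graphs is substitutable and context-free. So is every substitutable context-free string language, read as a set of paths. So is the set of bundles of parallel edges whose vector of label counts lies in a given subgroup of $\mathbb Z^\Lambda$, such as the bundles with equally many $a$'s and $b$'s.

Every set of TTSP graphs definable in monadic second-order logic is context-free and is a union of types for some typing $h$ [6]. It is therefore $h$-substitutable. This includes the pattern languages of [21] over $\Lambda$ and their finite unions, although $h$ then depends on the language.

## 3. Main Results

An inference machine reads an enumeration of a language $L$ and outputs a hypothesis after each example. It is *consistent* if each hypothesis contains all examples read so far. It is *conservative* if it keeps any hypothesis that contains the new example. A class is *polynomial time inductively inferable from positive data* if a consistent and conservative machine converges to a correct hypothesis on every enumeration of every language in the class, with update time polynomial in the size of the data read. As in [4], intermediate hypotheses need not describe members of the class.

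From a finite sample $S$ we shall construct a hypothesis $\mathcal H(S)$, which describes a language $L(\mathcal H(S))$. We require an efficient algorithm for the following problem.

**Membership Problem for Hypotheses.**
**Instance:** A hypothesis $\mathcal H(S)$ and a network $X$.
**Question:** Is $X\in L(\mathcal H(S))$?

**Theorem 1:** Fix $r\ge4$ and a typing $h$. For finite sets $S\subseteq\mathcal N_r$, the hypothesis $\mathcal H(S)$ can be constructed in polynomial time, and the membership problem for hypotheses is solvable in polynomial time. Let $L\subseteq\mathcal N_r$ be $h$-substitutable and generated by an $h$-typed grammar of size $\gamma$ and thickness $t$. Then the following hold.

1. $S\subseteq L(\mathcal H(S))\subseteq L$ for every finite $S\subseteq L$.
2. There is a set $K\subseteq L$ of $O(\gamma^2)$ networks, each with $O(\gamma^2t)$ edges, such that $L(\mathcal H(S))=L$ for every finite $S$ with $K\subseteq S\subseteq L$.

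Without the restriction to $\mathcal N_r$, the same holds with quasi-polynomial time in place of polynomial time.

We call $K$ a *characteristic sample*. The algorithms do not know $\gamma$ or $t$. Neither the degrees nor the sizes of the rules are bounded.

**Corollary 1:** For fixed $r$ and $h$, the class of $h$-substitutable context-free subsets of $\mathcal N_r$ is polynomial time inductively inferable from positive data. After $K$ has appeared, the machine changes its hypothesis at most once.

*Proof.* Keep the current hypothesis while it contains the new example. Otherwise output $\mathcal H(S)$, where $S$ is the set of all examples read. By Theorem 1 (1), this machine is consistent, and its hypotheses are subsets of $L$. A change made after $K$ has appeared gives $L$ and is final. If there is no such change, the last hypothesis contains every member of $L$ and is already correct. □

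Two features of Theorem 1 have simple explanations. By Fact 1, $C[G]=C[H]$ implies $G=H$, so every singleton language is substitutable. The language consisting of one path of length $2^k$ has a grammar of size $O(k)$, so the dependence on thickness is necessary. Moreover, $\mathcal H(\{X\})$ must describe exactly $\{X\}$. Hence polynomial time on all networks would put graph isomorphism in P.

The second theorem concerns nonterminals with more than two ports. The definitions are given in Sect. 6.

**Theorem 2:** Fix a width $w$ and a typing $h$ of $w$-graphs. The class of $h$-substitutable languages generated by hyperedge replacement grammars of width $w$ is polynomial time inductively inferable from positive data. Every language in this class belongs to P.

In contrast, there are NP-complete hyperedge replacement languages [16]. Theorem 2 does not assert that a polynomial sample suffices.

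## 4. Hypotheses and an Efficient Matching Algorithm

### 4.1 Weights Computed from Examples

A vector $\omega$ *isolates* a finite set $Z$ of vectors if exactly one $z\in Z$ minimizes $\omega\cdot z$. Mulmuley et al. [17] showed that small random weights isolate families of sets, and Klivans and Spielman [14] treated vectors with multiplicities. Chari et al. [3] showed that the number of random bits can be made logarithmic in the size of the family and the dimension. We combine these ideas with the following theorem.

**Fact 3 (Guruswami, Umans and Vadhan [11]):** For all $1\le\kappa\le N$, there is a map
$$E:\{0,1\}^N\times\{0,1\}^{O(\log N)}\to\{0,1\}^{\lceil\kappa/2\rceil},$$
computable uniformly in polynomial time, with the following property. If the first argument has min-entropy at least $\kappa$, and the second is uniform and independent of it, then the output is within statistical distance $1/4$ of uniform.

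**Lemma 1:** There is an algorithm which, given $n\ge4$ and $Y\subseteq\{0,1\}^n$, outputs a set $W(n,Y)\subseteq\mathbb N^n$ in time polynomial in $n$ and $|Y|$, with the following properties.

1. All entries are $O(n^{11})$, and $Y\subseteq Y'$ implies $W(n,Y)\subseteq W(n,Y')$.
2. Let $Z_1,\dots,Z_s\subseteq\mathbb N^n$ be nonempty sets of vectors with coordinate sum at most $n$. Suppose that $s\le n$ and that each of these sets has at most $|Y|$ members. Then there is $Y_0\subseteq Y$ with $|Y_0|\le40$ such that some $\omega\in W(n,Y_0)$ isolates all of $Z_1,\dots,Z_s$.

*Proof.* Let $\alpha=\lceil\log_2n\rceil$, and let $p$ be the smallest prime with $p\ge2^{2\alpha}$. Then $n^2\le p\le8n^2$. For $0\le k\le n$, put
$$\ell=\lceil2(k+1)/\alpha\rceil+2.$$
We have $\ell\le2n$ and $10\alpha\ell\le20k+40\alpha$. Hence a string of $20k+40\alpha$ bits supplies integers $\xi_j\in[0,2^{2\alpha})$ and $\rho_j\in[0,2^{8\alpha})$ for $1\le j\le\ell$. These define a vector $\omega$ by
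$$\omega_i=\sum_{j=1}^{\ell}\rho_j\,(\xi_j^{\,i}\bmod p)\qquad(0\le i<n).$$

The algorithm tries every $k$, every 40-tuple over $Y$, every seed for Fact 3 with $N=40n$ and $\kappa=40k$, and every string of $40\alpha$ further bits. It appends the further bits to the $20k$ extracted bits and outputs the resulting vector. For $k=0$ nothing is extracted. The time bound and (1) follow.

For (2), take $k=\lfloor\log_2|Y|\rfloor$, and first suppose that all the bits are uniform. Put
$$\varphi_j(z)=\sum_i z_i\,(\xi_j^{\,i}\bmod p),$$
so that $\omega\cdot z=\sum_j\rho_j\varphi_j(z)$.

For distinct $z,z'$ in one of the sets, $\sum_i(z_i-z'_i)x^i$ is a nonzero polynomial modulo $p$ of degree less than $n$. Thus $\varphi_j(z)=\varphi_j(z')$ has probability at most $2^{-\alpha}$, independently for each $j$. The probability that $(\varphi_1,\dots,\varphi_\ell)$ fails to be injective on one of the sets is therefore at most
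$$n\,2^{2k+2}\,2^{-\alpha\ell}\le1/n\le1/4.$$

Fix values $\xi_j$ for which it is injective on each set. Suppose that one of the sets, say $Z$, has two minimizers. They differ under some $\varphi_j$. Then $\rho_j$ is a breakpoint of the function
$$x\mapsto\min_{z\in Z}\Bigl(x\varphi_j(z)+\sum_{j'\ne j}\rho_{j'}\varphi_{j'}(z)\Bigr).$$
This function does not depend on $\rho_j$. It is concave and piecewise linear with integer slopes in $[0,np)$, so it has fewer than $np$ breakpoints. The probability of a tie in any of the sets is at most
$$s\ell np/2^{8\alpha}\le16/n^3\le1/4.$$
Hence at least half of all bit strings give a vector that isolates every set.

A uniform 40-tuple over $Y$ has min-entropy at least $40k$. By Fact 3, a random tuple, seed and string of further bits succeed with probability at least $1/4$. Let $Y_0$ be the set of entries of a successful tuple. □

### 4.2 Construction of a Hypothesis

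**Definition 3:** Let $P$ and $Q$ be networks, and let $m=P\wedge Q$. A *move of* $(P,Q)$ is a pair
$$(u,v)=(P-m+e,\;Q-m+e),$$
where $e\le m$ has at most $\eta$ branches, $u$ and $v$ are nonempty, and $h(u)=h(v)$.

Suppose that $P=y+c$ and $Q=y'+c$. A learner who sees $P$ and $Q$ cannot tell which common branches belong to $c$. The next lemma shows that it can nevertheless simulate the replacement of $y$ by $y'$.

**Lemma 2:** Let $y,y'$ be networks with $h(y)=h(y')$, and let $c$ be a multiset of branches. Then $(y+c,y'+c)$ has a move $(u,v)$ such that $y=u+f$ and $y'=v+f$ for some multiset $f$.

*Proof.* Let $m'=y\wedge y'$, so that $(y+c)\wedge(y'+c)=m'+c$. If $m'$ is empty, take $e$ and $f$ empty.

Otherwise choose a nonempty $e=b_1+\dots+b_k\le m'$ with $h(e)=h(m')$ and with $k$ minimum. If $b_1+\dots+b_i$ and $b_1+\dots+b_j$ had the same type for some $1\le i<j\le k$, we could delete $b_{i+1},\dots,b_j$ without changing $h(e)$. Hence $k\le\eta$. The networks $u=y-m'+e$ and $v=y'-m'+e$ have the types of $y$ and $y'$. So $(u,v)$ is a move, and we take $f=m'-e$. □

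**Definition 4:** The hypothesis $\mathcal H(S)=(S,\mathcal P,\sim,\mathcal M,\Omega)$ consists of the following.

1. $\mathcal P$ is the set of pieces of members of $S$.
2. $\sim$ is the smallest equivalence relation on $\mathcal P$ such that $G\sim H$ whenever $h(G)=h(H)$ and there is a context $C$ with $C[G],C[H]\in S$ in which both displayed copies are pieces.
3. $\mathcal M$ is the set of moves of all pairs $(P,Q)$ with $P\sim Q$.
4. $\Omega$ is the set of weight functions on branches of the form
$$b\mapsto\omega_{code(b)\bmod d},$$
where $4\le n\le\lambda(\|S\|)^3$, $1\le d\le n$ and $\omega\in W(n,Y_n)$. Here $Y_n$ is the set of codes of members of $\mathcal P$ that are less than $2^n$, written with $n$ bits.

We also denote such a weight function by $\omega$, and extend it additively to multisets. The *cost* of $z$ under $\omega$ is the pair $(|z|,\omega(z))$. Costs are compared lexicographically.

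The relation $\sim$ is that of Clark and Eyraud [4], restricted to pieces. The moves compensate for this restriction.

### 4.3 The Matching Algorithm

We define $L(\mathcal H(S))$ as the set of networks accepted by the algorithm in Fig. 1. In the version for $\mathcal N_r$, inputs outside $\mathcal N_r$ are rejected beforehand.

For each piece $G$, the algorithm finds a set $V(G)$ of sample pieces that can replace $G$. We write $val(G)$ for the least member of $V(G)$ and $br(G)$ for the least branch in $V(G)$. Either may be undefined.

```
Algorithm MATCHING(H(S), X);
begin
  T := P ∪ {pieces of X};
  foreach G in T, in order of increasing |G|, do begin
    Cand := {G};
    if G is a branch then begin
      foreach split F[G1,...,Gm] of G with all val(Gi) defined do
        add F[val(G1),...,val(Gm)] to Cand
    end
    else begin
      let b1,...,bk be the branches of G;
      if all br(bi) are defined then
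        foreach ω in Ω do
          add REDUCE(br(b1)+...+br(bk), ω, |G|) to Cand
    end;
    V(G) := {Q in P | Q ~ Q' for some Q' in Cand ∩ P}
  end;
  accept if and only if V(X) contains a member of S
end.

Procedure REDUCE(z, ω, N);
begin
  while some (u,v) in M with u ≤ z satisfies
      (R1) z-u+v has smaller cost under ω than z,
      (R2) z-u+v has at least two branches, and
      (R3) each branch b of v has |b| < N and br(b) = b
  do z := z-u+v for the first such move;
  return z
end;
```

**Fig. 1** Algorithm MATCHING and Procedure REDUCE.

We call the members of `Cand` the *candidates* for $G$. Conditions (R2) and (R3) keep moves that come from examples outside the characteristic sample from leading the reduction to a dead end.

**Lemma 3:** The construction of $\mathcal H(S)$ and the algorithm MATCHING satisfy the time bounds of Theorem 1.

*Proof.* By (D1), there are polynomially many pieces and splits. We compute $\sim$ by replacing each occurrence of a piece by each member of $\mathcal P$, comparing the result with $S$, and taking the transitive closure. Each pair has at most $(\|S\|+1)^\eta$ moves. By Lemma 1, $\Omega$ has polynomial size and polynomially bounded values.

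A call of REDUCE starts with $|z|\le|G|\,\|S\|$, and $|z|$ never increases. There are thus polynomially many possible costs, and each step lowers the cost. Every value of $val$ or $br$ used for $G$ belongs to a network with fewer edges, so it has already been computed.

The remaining work consists of polynomially many computations of codes of networks of polynomial size. If $S\cup\{X\}\subseteq\mathcal N_r$, all these networks lie in $\mathcal N_r$. Fact 2 gives the bounds. □

**Lemma 4:** Let $L$ be $h$-substitutable, and let $S\subseteq L$ be finite. Every candidate $H$ for $G$, and every $H\in V(G)$, satisfies $H\approx G$. Consequently $S\subseteq L(\mathcal H(S))\subseteq L$.

*Proof.* By substitutability, $P\sim Q$ implies $P\approx Q$. Let $(u,v)$ be a move of such a pair. Then $P=u+c$ and $Q=v+c$ for some $c$. Since $P\in\mathcal P$, we have $C[P]\in L$ for some $C$, and hence $C[Q]\in L$. So $u$ and $v$ have the same type and share the context $C[\Box+c]$. Therefore $u\approx v$, and REDUCE preserves the $\approx$-class of $z$.

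The first assertion now follows by induction on $|G|$, because frames preserve $\approx$. An accepted network is equivalent to a member of $S$, so it lies in $L$. Every $X\in S$ is accepted, since $X\in V(X)$. □

## 5. A Characteristic Sample of Polynomial Size

In this section, $L$ and its grammar are as in Theorem 1, and $s\le\gamma$ is the number of nonterminals.

### 5.1 Construction of the Sample

Let $K_0$ consist of the $s$ least members of $L$, or of all members if there are fewer.

**Lemma 5:** Every member of $K_0$ has at most $\gamma^2t$ edges.

*Proof.* Let $X\in L$ with $|X|>t$. In a derivation of $X$, choose a lowest node whose yield does not have the minimum size for its nonterminal. This yield has at most $\gamma t$ edges. Replacing it by one of minimum size gives a member of $L$ that has between $1$ and $\gamma t$ fewer edges than $X$. By induction, the $j$-th member of $L$ has at most $j\gamma t$ edges. □

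If $K_0=L$, then Theorem 1 (2) follows from Lemma 4 with $K=K_0$. We therefore assume that $K_0$ has $s$ members.

Call a nonterminal *outer* if it is a start nonterminal or occurs in the right-hand side of a nonparallel rule. For each nonterminal $A$, choose a context $C_A$ with $|C_A|\le\gamma^2t$ such that $C_A[G]\in L$ for all $G\in L_A$. To obtain one, follow a chain of at most $s$ rules from a start nonterminal to $A$, and complete all other positions with yields of minimum size. For a start nonterminal take $C_A=\Box$. For any other outer nonterminal, let the last rule of the chain be nonparallel. Thus $C_A$ is closed whenever $A$ is outer.

The members of $L_A$ have one type and share $C_A$. They therefore lie in one $\approx$-class, denoted by $[A]$, and $C_A[G]\in L$ for every $G\in[A]$. We define the following objects.

- $\mu_A$ is the least member of $[A]$. We have $|\mu_A|\le t$.
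- If $A$ has a nonparallel rule, $\beta_A$ is the least branch in $[A]$. We have $|\beta_A|\le\gamma t$. Let $\mathcal B$ be the set of these branches.
- $Z_A$ is the set of networks with the fewest edges among the members of $[A]$ all of whose branches lie in $\mathcal B$.

The set $Z_A$ is nonempty, and its members have at most $t$ edges. Indeed, take a member of $L_A$ of minimum size. Each of its branches has a derivation from some $B$ that begins with a nonparallel rule. Replacing that branch by $\beta_B$ preserves the class and does not increase the size.

Let $N_0$ be the maximum of $s$, the numbers $|\beta_A|$, and the numbers $|C_A[z]|$ for $z\in Z_A$.

**Lemma 6:** There are a weight function $\omega^*$ and a set $K_1\subseteq L$ of at most 40 networks, each with at most $N_0$ edges, with the following properties.

1. Each $Z_A$ has a unique member $\zeta_A$ of minimum weight under $\omega^*$.
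2. If $K_1\subseteq S$ and $\|S\|\ge N_0$, then $\omega^*\in\Omega$.

*Proof.* Put $n=\lambda(N_0)^3$. The set $\mathcal B$ has at most $N_0$ members, and their codes are less than $2^{\lambda(N_0)}$. The product of the positive differences of these codes is therefore less than $2^{n/2}$. Since $\operatorname{lcm}(1,\dots,n)\ge2^{n/2}$, some $d\le n$ does not divide this product. The codes are then distinct modulo $d$. Counting branches by their codes modulo $d$ identifies each $Z_A$ with a set of vectors in $\mathbb N^n$ of coordinate sum at most $n$.

Choose $B$ such that $Z_B$ has the most members. By (D2), write $C_B=D[\Box+c]$ with $D$ closed. The set
$$Y=\{code(z+c)\mid z\in Z_B\}$$
has as many members as $Z_B$, and all of them are less than $2^n$. Lemma 1 gives $Y_0\subseteq Y$ and a vector in $W(n,Y_0)$ that isolates every $Z_A$. Let $\omega^*$ be the weight function given by this vector and $d$. Put
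$$K_1=\{C_B[z]\mid z\in Z_B,\ code(z+c)\in Y_0\}.$$
If $K_1\subseteq S$, the corresponding networks $z+c$ belong to $\mathcal P$ by (D2), so $Y_0\subseteq Y_n$. If also $\|S\|\ge N_0$, then $n$ and $d$ are among the values used in Definition 4. Lemma 1 (1) gives $\omega^*\in\Omega$. □

Associate a network $u_R$ with each rule $R$ as follows:
$$u_R=\begin{cases}a&\text{if }R\text{ is }A\to a,\\ \zeta_B+\zeta_{B'}&\text{if }R\text{ is }A\to B+B',\\ F[\mu_{B_1},\dots,\mu_{B_m}]&\text{if }R\text{ is }A\to F[B_1,\dots,B_m].\end{cases}$$
In each case $u_R\in[A]$. Let $U$ be the set of all the networks $\mu_A$, $\beta_A$, $\zeta_A$ and $u_R$. The characteristic sample is
$$K=K_0\cup K_1\cup\{C_A[u]\mid A\text{ is a nonterminal},\ u\in U\cap[A]\}.$$
It is a subset of $L$ with $O(\gamma^2)$ members, each with $O(\gamma^2t)$ edges. It contains $K_0$ and all the networks $C_A[\beta_A]$ and $C_A[\zeta_A]$, so $\|K\|\ge N_0$.

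### 5.2 Correctness

Let $S$ be finite with $K\subseteq S\subseteq L$. By Lemma 6, $\omega^*\in\Omega$.

**Lemma 7:** For every nonterminal $A$, the following hold.

1. The branches in $U\cap[A]$ belong to $\mathcal P$ and are related to each other by $\sim$. If $A$ is outer, this holds for all members of $U\cap[A]$.
2. For each $y\in U\cap[A]$, there are a move $(u,v)\in\mathcal M$ and a multiset $f$ with $y=u+f$ and $\zeta_A=v+f$.

Moreover, $br(b)=b$ for every $b\in\mathcal B$.

*Proof.* By (D2), each network $u$ mentioned in (1) is a piece of $C_A[u]\in S$. These networks have the same type, so (1) follows.

For (2), write $C_A=D[\Box+c]$ with $D$ closed. Then $y+c$ and $\zeta_A+c$ have the same type, and they are pieces of members of $S$ in the same context $D$. Hence $y+c\sim\zeta_A+c$, and Lemma 2 applies.

Finally, $b\in\mathcal B$ belongs to $\mathcal P$ by (1), so $b\in V(b)$. It is the least branch of its class, so Lemma 4 gives $br(b)=b$. □

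A move applied by REDUCE may combine branches from unrelated parts of a derivation, and so it may destroy that derivation. The next proof uses the fact that the result still occurs in a member of $L$, and therefore has a derivation of its own.

**Lemma 8:** Let $G$ belong to the table $T$ of MATCHING.

- **(a)** If $G$ has a derivation from $A$ that begins with a nonparallel rule, then $br(G)=\beta_A$.
- **(b)** If $G\in L_A$ and $A$ is outer, then $val(G)=\mu_A$.

*Proof.* We prove both statements by induction on $|G|$. It suffices to find a candidate for $G$ that belongs to $U$ and, for (a), is a branch. Indeed, this candidate lies in $[A]$ by Lemma 4. Lemma 7 (1) then puts $\beta_A$ or $\mu_A$, respectively, into $V(G)$. Since $V(G)\subseteq[A]$, the statement follows.

*Case 1: the derivation begins with a nonparallel rule $R$.* If $R$ is $A\to a$, then $G=u_R$ is a candidate. Otherwise $R$ is $A\to F[B_1,\dots,B_m]$, and $G$ has a split $F[G_1,\dots,G_m]$ with $G_i\in L_{B_i}$. Each $G_i$ belongs to $T$ and has fewer edges than $G$, and each $B_i$ is outer. By induction, $val(G_i)=\mu_{B_i}$. So the branch $u_R$ is a candidate.

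*Case 2: the derivation begins with a parallel rule.* Only (b) applies, so $A$ is outer. Each branch of $G$ has a derivation that begins with a nonparallel rule. By induction, $br$ replaces it by a member of $\mathcal B$ with no more edges. Hence REDUCE is called with $\omega^*$. Let $z$ be the result of this call. We show that $z\in U$.

We have $z\approx G$ and $|z|\le|G|$. By (R2), $z$ has at least two branches. Each branch $b$ of $z$ satisfies
$$b\in\mathcal P,\qquad |b|<|G|,\qquad br(b)=b. \tag{1}$$
This holds for the initial branches by Lemma 7, and for the branches introduced later by Definition 4 and (R3).

The context $C_A$ is closed, and $C_A[z]\in L$. By (D3), a derivation of $C_A[z]$ contains a subderivation with yield $z$. Let $\tau$ be the top part of this subderivation, obtained by following parallel rules only. The leaves of $\tau$ yield the branches of $z$. If a leaf has nonterminal $B$ and yield $b$, then (1) and the induction hypothesis (a) give
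$$b=br(b)=\beta_B.$$
In particular, every branch of $z$ lies in $\mathcal B$.

If every node of $\tau$ yields $\zeta_B$, where $B$ is its nonterminal, then $z\in U$. Otherwise choose a lowest node for which this fails. Let $B$ be its nonterminal and $y$ its yield. If the node is a leaf, then $y=\beta_B$. If it is not, then $y=u_R$ for the parallel rule $R$ applied there. In both cases $y\in U\cap[B]$, $y\le z$ and $y\ne\zeta_B$.

All branches of $y$ lie in $\mathcal B$. So either $|y|>|\zeta_B|$, or $y\in Z_B$ and $\omega^*(y)>\omega^*(\zeta_B)$ by Lemma 6. Thus
$$z'=z-y+\zeta_B$$
has smaller cost than $z$. By Lemma 7 (2), some move $(u,v)\in\mathcal M$ with $u\le y$ and $v\le\zeta_B$ transforms $z$ into $z'$. This move satisfies (R1).

Suppose that $z'$ has at least two branches. Then (R2) holds. Each branch of $v$ lies in $\mathcal B$ and has fewer than $|z'|\le|G|$ edges, so (R3) holds too. This contradicts the termination of REDUCE at $z$. Hence $z'$ is a single branch. Since $\zeta_B$ is nonempty, $z-y$ is empty, and $z=y\in U$. □

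*Proof of Theorem 1.* Lemma 3 gives the time bounds, and Lemma 4 gives (1). Let $K\subseteq S\subseteq L$ and $X\in L$. Then $X\in L_A$ for a start nonterminal $A$. By Lemma 8 (b), $\mu_A\in V(X)$. Since $C_A=\Box$, we have $\mu_A\in K\subseteq S$. So $X$ is accepted, which proves (2). □

## 6. Nonterminals with More Than Two Ports

We use the algebraic form of hyperedge replacement [6]. A *$w$-graph* is a directed multigraph with edge labels in $\Lambda$ and without isolated vertices, in which some vertices carry distinct names from $\{1,\dots,w\}$. The sum $G+H$ is the disjoint union with equally named vertices identified. The operation $fg_i$ erases the name $i$.

A grammar of *width* $w$ has rules $A\to e$, $A\to B+B'$ and $A\to fg_i(B)$, where $e$ is a single edge with named ends. Its start nonterminals derive only graphs without names. All derived graphs have treewidth less than $w$.

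Call two edges linked if they share an unnamed vertex. The connected components of this relation are the *branches* of a $w$-graph. Every $w$-graph is a sum of branches in a unique way. A *context* is a possibly empty $w$-graph $C$, and $C[G]$ is $C+G$ with all names erased.

A *typing* is a map $h$ from nonempty $w$-graphs to a finite set. We require that it determine the set of names, be compatible with $+$ and every $fg_i$, and be computable in polynomial time on graphs of treewidth less than $w$. Substitutability and moves are defined as in Definitions 2 and 3. Lemma 2 holds with the same proof.

*Proof of Theorem 2.* Let $S$ be a finite subset of the target $L$. For all $X,Y\in S$ with $|X|>|Y|$, assign names to vertices of $X$ and $Y$ in every possible way, and collect the moves of the resulting pairs. There are polynomially many moves. Each move $(u,v)$ has $|u|>|v|$. Its two sides have the same type and share a context, so $u\approx v$.

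The hypothesis consists of $S$ and these moves. To test a graph $X$, repeatedly write the current graph as $C[u]$ for some move $(u,v)$ and replace it by $C[v]$. Make the choices in a fixed order, and stop when no move applies. Accept if $X$ or the final graph belongs to $S$.

There are at most $|X|$ steps. To find a step, try the at most $(2|X|+1)^w$ assignments of names and compare multisets of branches. Branches with a $K_{w+1}$ minor cannot occur in a move and are skipped. The others are compared by Fact 2. So construction and testing take polynomial time. Every step preserves both membership and nonmembership in $L$. Hence the accepted set contains $S$ and is contained in $L$.

Take an $h$-typed grammar of width $w$ for $L$, and let $t$ be its thickness. For each nonterminal $A$, choose $\mu_A\in L_A$ of minimum size and a context $C_A$ with $C_A[G]\in L$ for all $G\in L_A$. Let $K$ be the finite set consisting of all members of $L$ with at most $t$ edges and all graphs $C_A[y]$ with $y\in L_A$ and $|y|\le2t$. Suppose that $K\subseteq S$.

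Let $X\in L$ with $|X|>t$. In a derivation of $X$, a lowest node whose yield $y$ has more than $t$ edges satisfies $|y|\le2t$. If its nonterminal is $A$, then $C_A[y]$ and $C_A[\mu_A]$ belong to $S$, and the former has more edges. By Lemma 2, the hypothesis has a move $(u,v)$ with $u\le y$. This move applies to $X$.

Therefore the reduction of any member of $L$ ends at a member with at most $t$ edges, which lies in $S$. The accepted set is exactly $L$. Taking $S=K$ shows that $L\in\mathrm P$, and the machine in the proof of Corollary 1 infers $L$. □

## 7. Conclusion

We have shown that substitutable context-free languages of networks with a fixed excluded minor can be inferred from positive data in polynomial time, with no bound on the degree. A sample polynomial in the size and thickness of the grammar suffices. For hyperedge replacement of fixed width, we have obtained polynomial update time and polynomial time membership tests.

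Three problems remain. Firstly, the sample in the proof of Theorem 2 may have exponentially many members. We do not know whether a polynomial sample suffices with more than two ports, where (D3) is unavailable. Secondly, we do not know whether a learner can output grammars within the bounds of Theorem 1. Thirdly, the enumeration in Lemma 1 makes the degree of our polynomial large. A direct construction of the isolating weights would be needed for applications to graph mining.
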